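# Stabilizing Linear Systems from Exact Rollout Costs Takes Quadratic Simulation Time in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Discount policy gradient methods stabilize an unknown linear system using only the scalar costs of simulated rollouts. We ask how far any method can reduce the number $N$ and the length $\tau$ of these rollouts. In state dimension $n\ge2$, a learner that stabilizes every stabilizable system with probability at least $1/2$ needs $N\ge\max\{n,\ n(n+1)/(4\tau)\}$. This holds for adaptive randomized learners that choose the initial states and cost weights and observe exact costs. It holds even with one input, where the gain has only $n$ entries. The hard systems are Gaussian with sufficiently large variance.

With the same access, $O(n+n^2/\tau)$ rollouts suffice. We prove this for $\tau\le\sqrt n$ with the usual discounted quadratic cost, and for all $\tau$ if the state weight may vary in time. If costs are rounded to relative precision $\eta$, Gaussian systems of spectral scale $\lambda$ above an absolute constant need $\Omega\big(n^2\log\lambda/\log(n\tau\eta^{-1}\log\lambda)\big)$ rollouts. At fixed precision and rollout length, the logarithmic dependence of discount methods on the spectral radius is therefore necessary, up to a $\log\log$ factor.

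## 1 Introduction

Policy gradient (PG) methods can find a stabilizing feedback gain without a model. Zhao, Fu and You (2021) alternate gradient steps on a discounted Linear Quadratic Regulator (LQR) cost with an explicit increase of the discount factor. Their algorithm reads one number from each simulated trajectory, namely its truncated cost. With unit state weight it stops after $O(\bar J\log(1/\gamma^0))$ increases, where $\bar J$ is a cost threshold and $\gamma^0<\rho(A)^{-2}$ is the initial discount factor. They measure each stage by two resources, the number of trajectories and their length.

This paper determines how far these resources can be reduced. A lower bound does not follow from counting unknowns or bits. The stabilizing gains form an open set, a cost has infinitely many digits, and each rollout may depend on all earlier answers. We count lines instead. The matrices consistent with a few short rollouts contain many complex lines. At a large scale, the matrices stabilized by one gain resemble a translate of the nilpotent matrices, which contain few.

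### 1.1 Related work

**Discounting methods.** Fazel et al. (2018), Malik et al. (2019) and Mohammadi et al. (2019) bound the number of cost evaluations for LQR, given a stabilizing gain. Perdomo et al. (2021) and Zhao et al. (2021, 2024) remove that assumption by discounting. With $n$ states and $m$ inputs, the rollout bound of Zhao et al. (2024) scales as $\widetilde O(n^2m)$ and has a factor logarithmic in $\rho(A)$. Toso et al. (2025) replace $n$ by the number of unstable modes, using state observations to learn the unstable subspace. All these upper bounds contain system-dependent constants.

**Direct data-driven methods.** When states are observed, $n+m$ suitable transitions identify a noiseless system. Van Waarde et al. (2020) and Werner and Peherstorfer (2024) study how much state data stabilization needs.

**Lower bounds.** Known obstacles to learning controllers come from process noise (Tu and Recht, 2019; Tsiamis et al., 2022) or from the absence of resets (Chen and Hazan, 2021). Neither is present here. Lower bounds for exact-value convex optimization (Zhang et al., 2026) use specially designed objectives, whereas ours must be rollout costs. Krieg et al. (2024) show why care is needed: $O(\log d)$ adaptive continuous measurements locate a point of $\mathbb R^d$ to any accuracy. We know of no earlier quadratic lower bound for stabilization from exact costs.

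**Algebraic tools.** Gerstenhaber (1958) proved that a linear space of nilpotent matrices has codimension at least $n(n+1)/2$. We need an approximate version for sets cut out by adaptively chosen polynomials, and derive it from a theorem of Charbonnel and Moreau (2009). Our algorithm combines the lemma of Heymann (1968), the scalar Krylov sequences of Wiedemann (1986), and blocked polynomial evaluation as in Paterson and Stockmeyer (1973).

### 1.2 Contribution

First, we prove that the worst-case total simulation time is at least $n(n+1)/4$ for every method that uses finite-horizon costs alone (Theorem 1). The hard instances have a known input matrix of rank one. For other input matrices, a quadratic bound holds if the returned gain is suitably bounded, and $N\tau^2=\Omega(n^2)$ holds without that restriction. These statements apply once the system is sufficiently unstable. We give no explicit threshold.

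Second, we match the worst-case bound up to an absolute constant, for $\tau\le\sqrt n$ with constant weights and for all $\tau$ with time-varying weights (Theorem 2). The rollout count is independent of $m$, $\rho(A)$ and $\bar J$. Unlike discount PG, our algorithm chooses its initial states and weights and needs exact arithmetic.

Third, we give a nonasymptotic lower bound for rounded costs, valid for every input matrix (Theorem 3).

**Notations.** We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $|S|$ for Lebesgue measure. The open cube with center $\xi$ and half-side $r$ is $\mathcal U(\xi,r)$. Dimensions of complex algebraic sets are complex dimensions.

## 2 Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad n\ge2 .$$

**Assumption 1.** Some gain $K$ satisfies $\rho(A-BK)<1$.

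For a *rollout of length* $\tau\ge1$, the learner chooses $x_0$, a gain $K$, a discount factor $\gamma\in(0,1]$ and weights $Q,R\succ0$. The simulator performs $\tau$ transitions and returns only
$$V=\sum_{t=0}^{\tau}\gamma^t\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad u_t=-Kx_t. \tag{1}$$
In a *time-varying rollout*, $Q$ may be replaced by any sequence $Q_t\succ0$.

A learner is a Borel measurable, possibly randomized rule that chooses rollouts adaptively and then returns a gain. It succeeds if that gain is stabilizing. Let $N^*(n,m,\tau)$ be the least $N$ such that some learner, using at most $N$ rollouts of length at most $\tau$, succeeds with probability at least $1/2$ on every system satisfying Assumption 1. Define $N^*_{\rm tv}\le N^*$ in the same way for time-varying rollouts.

The lower bounds use only one property of (1): for fixed $B$, it is a polynomial of degree at most $2\tau$ in $A$. Hence they cover time-varying rollouts and exact expectations over $x_0$. They also cover the one- and two-point estimators of discount PG, since the learner may draw the initial states itself. The hard instances are Gaussian.

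**Assumption 2** (lower bounds only). $A=\lambda\Theta$, where $\Theta$ has independent $N(0,1/n)$ entries. The learner knows $\lambda>0$ and the deterministic matrix $B$, which may depend on $\lambda$.

For large $n$, the spectral radius $\rho(A)$ is close to $\lambda$.

## 3 Polynomial queries and nilpotent matrices

We first show that an adaptive learner leaves a large piece of an algebraic set unresolved. We then count the lines through that piece.

A semialgebraic set has *complexity* at most $\kappa$ if it is described by the signs of at most $\kappa$ polynomials of degree at most $\kappa$ in at most $\kappa$ variables. The coefficients are unrestricted. The complexity of a function is that of its graph. We use two standard facts (Basu et al., 2006). A fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity. Such a set has boundedly many connected components, each of bounded complexity.

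The next lemma is of a type familiar in tame geometry (Yomdin and Comte, 2004). It is proved in Appendix A.

**Lemma 1.** For all $\kappa$ and $\epsilon>0$ there are $r,C>0$ with the following property. Let $\mathcal U\subset\mathbb R^k$ be an open cube of side at most one. Let $S\subset\mathcal U$ be a set and $h_1,\dots,h_\kappa$ be analytic functions on $\mathcal U$, all semialgebraic of complexity at most $\kappa$. Then for all $\xi\in S$ outside a set of measure at most $\epsilon$, we have $\mathcal U(\xi,r)\subset S$, and on this cube
$$|\partial_lh_j|\le C|h_j|,\qquad |h_j-h_j(\xi)|\le\tfrac12|h_j(\xi)|\qquad\text{for all }j,l .$$

**Definition 1.** A *patch* of dimension $k$ in $\mathbb R^d$ consists of an analytic map $\phi:\mathcal U\to\mathbb R^d$ on an open cube $\mathcal U\subset\mathbb R^k$ of side at most one, a coordinate projection $\pi:\mathbb R^d\to\mathbb R^k$, and a polynomial map $F:\mathbb R^d\to\mathbb R^{d-k}$. We require that $\pi\phi(\xi)=\xi$, that $F\circ\phi$ is constant, and that the Jacobian of $(\pi,F)$ is nonsingular on $\phi(\mathcal U)$.

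The image $\phi(\mathcal U)$ is a connected component of the set $\{\pi X\in\mathcal U,\ F(X)=\text{const},\ \det D(\pi,F)(X)\ne0\}$. Thus the complexity of $\phi$ is bounded in terms of $d$ and $\deg F$.

**Lemma 2.** For all $d,D$ and $\epsilon>0$ there is $\epsilon'>0$ with the following property. Suppose a deterministic learner adaptively evaluates fewer than $d$ polynomials of degree at most $D$ at an unknown point of $\mathbb R^d$. Let $\mathcal G$ be a Borel subset of a unit cube with $|\mathcal G|\ge\epsilon$. Then there is a patch such that:

- all its points produce the same queries and answers;
- $F$ consists of some of these queries;
- $|\phi^{-1}(\mathcal G)|\ge\epsilon'$.

*Proof.* Start with the identity map on the unit cube and process the queries in order. Suppose the current patch has $|E|\ge\epsilon_0$, where $E=\phi^{-1}(\mathcal G)$. Let $f$ be the next query and $g=f\circ\phi$. If $g$ is constant, keep the patch.

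Otherwise $\nabla g\ne0$ almost everywhere. Apply Lemma 1 to the partial derivatives of $g$, with $S=\{\nabla g\neq0\}$ and tolerance $\epsilon_0/2$. Put $r'=r/(10k)$. Covering $\mathcal U$ by cubes of side $r'$, we find a nonexceptional point $\xi^*$ such that
$$|E\cap\mathcal U(\xi^*,r')|\ge\epsilon_1:=(\epsilon_0/2)(r'/2)^k .$$
Relabel the coordinates so that $a=|\partial_kg(\xi^*)|>0$ is the largest of the $|\partial_lg(\xi^*)|$. On $\mathcal U(\xi^*,r)$ we then have $|\partial_kg|\ge a/2$ and $|\partial_lg|\le2a$. In particular, $|g-g(\xi^*)|\le2kar'$ on $\mathcal U(\xi^*,r')$.

Write $\xi=(\zeta,\xi_k)$. The map $\xi\mapsto(\zeta,g(\xi))$ is injective on $\mathcal U(\xi^*,r)$, with Jacobian at least $a/2$ in modulus. It sends $E\cap\mathcal U(\xi^*,r')$ to a set of measure at least $a\epsilon_1/2$ in a slab of width $4kar'$. By Fubini's theorem, the slice of this set at some level $y$ has measure at least $\epsilon_1/(8kr')$.

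For each $\zeta\in\mathcal U(\zeta^*,r')$ we have $|g(\zeta,\xi_k^*)-y|\le4kar'$. Hence $g(\zeta,\cdot)=y$ has a unique solution $\psi(\zeta)$ within $8kr'<r$ of $\xi_k^*$, and $\psi$ is analytic. Replace $\phi$ by $\zeta\mapsto\phi(\zeta,\psi(\zeta))$, append $f$ to $F$, and drop coordinate $k$ from $\pi$. The new Jacobian is nonsingular because $\partial_kg\ne0$.

The new lower bound on the measure depends only on $d,D,\epsilon_0$. There are fewer than $d$ steps, so the lemma follows. ∎

For a nilpotent $Z\in\mathbb C^{n\times n}$, let $\mathrm{Orb}(Z)$ be its similarity class. There are finitely many such classes. Each has dimension at most $n^2-n$, with equality for a single Jordan block. Define the algebraic cones
$$\mathcal N=\{(Y,Y'):\ sY+s'Y'\text{ is nilpotent for all }s,s'\in\mathbb C\},$$
$$\mathcal W_Z=\{Y:\ Z+sY\text{ is nilpotent for all }s\in\mathbb C\}.$$

**Lemma 3** (Charbonnel and Moreau, 2009, main theorem for $\mathfrak{sl}_n$). The nilpotent bicone $\mathcal N$ has dimension $3n(n-1)/2$. Equivalently, it has codimension $n(n+3)/2$ in $(\mathbb C^{n\times n})^2$.

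The set $\mathcal W_Z$ is the fiber of $\mathcal N$ over $Z$, and the fibers over similar matrices are isomorphic. Therefore
$$\dim\mathrm{Orb}(Z)+\dim\mathcal W_Z\le 3n(n-1)/2. \tag{2}$$
For a single Jordan block, see also Moreau (2018).

**Lemma 4.** For $\nu=1,2,\dots$, let $\mathcal Y_\nu\subset\mathbb C^p$ be the zero set of at most $T$ homogeneous polynomials of positive degree. Let $\mathcal W$ be a closed algebraic cone that contains all limit points of sequences of unit vectors $Y_\nu\in\mathcal Y_\nu$. Then $\operatorname{codim}\mathcal W\le T$.

*Proof.* Otherwise some subspace of dimension $T+1$ meets $\mathcal W$ only at zero. Any $T$ homogeneous equations have a common unit solution in that subspace. A limit point of such solutions gives a contradiction. ∎

**Theorem 1.** Fix $n,m,\tau$ and $\beta>0$, and let Assumption 2 hold. Consider learners whose rollouts, possibly time-varying, have lengths $\tau_1,\dots,\tau_N\le\tau$. Suppose that one of the following holds.

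1. $B$ has rank one, and on every run either $\sum_i\tau_i<n(n+1)/4$ or $N<n$.
2. On every run, $\sum_i(2\tau_i+1)<n(n+3)/2$ and the returned gain satisfies $\|BK\|\le\beta\lambda$.
3. On every run, $\sum_i\tau_i(2\tau_i+3)<n(n+3)/2$.

Then the success probability tends to zero as $\lambda\to\infty$, uniformly over the learner and $B$.

*Proof.* Suppose that there are $\lambda_\nu\to\infty$ and learners, all in the same case, that succeed with probability at least $\epsilon>0$. Fixing their random seeds, we may take them deterministic. Below, $C$ denotes constants independent of $\nu$, and we often omit the index $\nu$.

Put $\delta=1/\lambda$ and $M=BK/\lambda$, where $K$ is the returned gain. Success means $\rho(\Theta-M)<\delta$. In case 1, an orthogonal change of basis lets us assume that $B$ has range $\mathbb Re_1$. Choose $L$ so large that $\Theta$ lies with probability at least $1-\epsilon/2$ in the compact set
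$$\mathcal C=\{X:\ \|X\|\le L,\ \ |\det[e_1,Xe_1,\dots,X^{n-1}e_1]|\ge1/L\}.$$

*Step 1: a stabilized patch.* The Gaussian density is bounded. So the successful points of $\mathcal C$ have measure at least $1/C$ in some unit cube. In all three cases $N<n^2$, and Lemma 2 gives a patch of dimension $k\ge n^2-N$ on which $M$ is constant. The set
$$S=\{\xi:\ \phi(\xi)\in\mathcal C,\ \ \rho(\phi(\xi)-M)<\delta\}$$
has bounded complexity and measure at least $1/C$.

Put $h_j(\xi)=\mathrm{Tr}\,(\phi(\xi)-M)^j$ for $1\le j\le n$. On $S$ we have $|h_j|\le n\delta$ once $\delta\le1$. Apply Lemma 1 to $S$, to the entries of $\phi$, and to all partial derivatives of the $h_j$ of orders $0,\dots,n-1$. We obtain a cube $\mathcal U(\xi_\nu,r)\subset S$, with $r$ independent of $\nu$, on which
$$\|D\phi\|\le C,\qquad|\partial^\alpha h_j|\le C\delta\quad(|\alpha|\le n). \tag{3}$$
Pass to a subsequence along which $k$, $\pi$, $N$ and the lengths $\tau_i$ used on the patch are constant.

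*Step 2: complex lines.* Let $X=\phi(\xi)$ with $\xi$ in this cube. Suppose that $Y\in\mathbb C^{n\times n}$ satisfies $\|Y\|\le1$ and $F(X+sY)=F(X)$ for all $s$. The map $(\pi,F)$ is injective on a complex neighborhood of $X$. So the holomorphic extension of $\phi$ satisfies $\phi(\xi+s\pi Y)=X+sY$ for small $s$. Comparing Taylor coefficients and using (3), we get
$$\text{every coefficient of }\ s\mapsto\mathrm{Tr}\,(X-M+sY)^j\ \text{ has modulus at most }C\delta,\qquad 1\le j\le n. \tag{4}$$
No lower bound on the size of the complex neighborhood is needed.

*Step 3: case 3.* Take $X=\phi(\xi_\nu)$. Consider the pairs $(Y,Y')$ with $F(X+sY+s'Y')=F(X)$ for all $s,s'$. A query of degree at most $2\tau_i$ imposes one homogeneous equation for each nonconstant monomial in $(s,s')$ of degree at most $2\tau_i$. There are $\tau_i(2\tau_i+3)$ such monomials.

For a unit pair and $|s|+|s'|\le1$, the leading coefficient in (4) gives $|\mathrm{Tr}\,(sY+s'Y')^j|\le C\delta$ for all $j\le n$. So all limit points of unit pairs lie in $\mathcal N$. Lemmas 3 and 4 yield $\sum_i\tau_i(2\tau_i+3)\ge n(n+3)/2$, a contradiction.

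*Step 4: cases 1 and 2.* The matrices $M_\nu$ are bounded. In case 2 this is assumed. In case 1, only the first row of $M_\nu$ is nonzero. Ackermann's formula expresses that row continuously in terms of $\phi(\xi_\nu)\in\mathcal C$ and the closed-loop characteristic polynomial, whose coefficients are bounded.

By (3) and the Arzelà–Ascoli theorem, we may assume that $M_\nu$ and $\phi_\nu(\xi_\nu+w)$ converge for all $w\in\mathcal U(0,r)$. Set
$$Z(w)=\lim_\nu\big(\phi_\nu(\xi_\nu+w)-M_\nu\big).$$
Each $Z(w)$ is nilpotent. The line condition of Step 2 at $\phi_\nu(\xi_\nu+w)$ consists of at most $2\sum_i\tau_i$ homogeneous equations in $Y$. By (4), limit points of unit solutions lie in $\mathcal W_{Z(w)}$. Lemma 4 and (2) give
$$\dim\mathrm{Orb}(Z(w))+n^2-2\sum_i\tau_i\le3n(n-1)/2\qquad\text{for every }w. \tag{5}$$

The points $\pi Z(w)$ fill an open cube in $\mathbb R^k$. They cannot be covered by the projections of finitely many similarity classes of dimension less than $k$. Hence some $w$ has $\dim\mathrm{Orb}(Z(w))\ge k\ge n^2-N$. This implies $N\ge n$. With (5), it also implies $\sum_i(2\tau_i+1)\ge n(n+3)/2$, which contradicts case 2.

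In case 1, the pair $(Z(w),e_1)$ is controllable, because $\mathcal C$ is closed and feedback preserves controllability. Thus $Z(w)$ has a single Jordan block, and its class has dimension $n^2-n$. Now (5) gives $\sum_i\tau_i\ge n(n+1)/4$. Together with $N\ge n$, this contradicts case 1. ∎

The obstruction persists when the optimal cost is bounded. For $B=\lambda I$, the gain $K=\Theta$ has undiscounted cost $\mathrm{Tr}(Q+\Theta^\top R\Theta)$ under unit initial covariance, for every $\lambda$. A gain that meets the threshold $\bar J$ of discount PG satisfies $\mathrm{Tr}(K^\top RK)\le\bar J$. So case 2 applies to every method that returns such a gain, with $R$ and $\bar J$ fixed.

## 4 Main Results

We now give a learner that matches Theorem 1. It reduces the problem to one input, obtains a deadbeat gain as a polynomial in the state matrix, and evaluates that polynomial $\tau$ powers at a time. Throughout, $\tau\le n$, and $\gamma$ and $R$ are fixed arbitrarily.

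**Algorithm 1: Stabilization by blocked Krylov measurements**

1. Draw $K_0\in\mathbb R^{m\times n}$, $v\in\mathbb R^m$ and $c\in\mathbb R^n$ with independent standard normal entries. Write $\bar A=A-BK_0$, $b=Bv$ and $g_t=c^\top\bar A^tb$.
2. Run the preparation in Lemma 5. Stop if it returns a gain.
3. Compute the rows $c^\top\bar A^{j\tau}$ for $j\tau<2n$, each from the previous one. Then compute $g_0,\dots,g_{2n-1}$.
4. Find a polynomial $q$ of degree less than $n$ such that $\bar A-bc^\top q(\bar A)$ is nilpotent on the controllable subspace.
5. Write $q(z)=\sum_jz^{j\tau}q^{(j)}(z)$ with $\deg q^{(j)}<\tau$. Starting from $w=0$, update $w^\top\leftarrow w^\top\bar A^\tau+c^\top q^{(j)}(\bar A)$ for decreasing $j$.
6. Return $K_0+vw^\top$.

Let $\mathcal R$ be the controllable subspace of $(A,B)$, and let $\ell=\dim\mathcal R$. By Assumption 1, any gain whose closed loop is nilpotent on $\mathcal R$ is stabilizing. Three facts hold almost surely.

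- **(F1)** The vectors $\bar A^tb$ span $\mathcal R$.
- **(F2)** The Hankel matrix $H=(g_{i+j})_{0\le i,j<\ell}$ is invertible.
- **(F3)** If $g_t=0$, then $\bar A^tb=0$, so that $K_0$ is stabilizing.

For (F1), Heymann's lemma states that if $(A,B)$ is controllable and $Bv\ne0$, then $(A-BK_0,Bv)$ is controllable for some $K_0$. Apply it on $\mathcal R$, and note that a polynomial matrix has its maximal rank almost everywhere. Fact (F2) holds because the cyclic operator $\bar A|_{\mathcal R}$ is observable from almost every $c$. Fact (F3) holds because $c$ is independent of $(K_0,v)$.

Replacing $(A,B)$ by $(-A,-B)$ changes neither the costs nor the stabilizing gains. We may therefore assume $g_0\ge0$.

**Lemma 5.** There is a preparation using $O(n\tau)$ rollouts, or $O(n)$ time-varying rollouts, after which one of the following holds almost surely. Either the learner has a stabilizing gain, or it knows $b$ and can evaluate
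$$w^\top\bar A^sx+\sum_{t=0}^{\tau}q_t\,c^\top\bar A^tx \tag{6}$$
with $O(1)$ rollouts of the same kind, for any $w,x\in\mathbb R^n$, any reals $q_t$ and any $0\le s\le\tau$. All rollouts have length at most $\tau$.

*Proof.* Let $E$ be symmetric and $\mu$ large. Subtracting the costs with weights $\mu I+E$ and $\mu I$ gives $\sum_t\gamma^tx_t^\top Ex_t$. Using the gain $K_0$ and the initial states $x\pm y$, four rollouts therefore give
$$\Phi(E,y,x)=\sum_{t=0}^\tau\gamma^t(\bar A^ty)^\top E\,\bar A^tx .$$
Time-varying rollouts give the same sum with arbitrary symmetric $E_t$ in place of $\gamma^tE$.

*Rollouts of length one.* For $x_0\ne0$, the gain $K_0-\theta vx_0^\top/\|x_0\|^2$ produces $x_1=\bar Ax_0+\theta b$. Taking $\theta=0,\pm1$ gives $b^\top Eb$ and $b^\top E\bar Ax_0$.

The choice $E=cc^\top$ gives $g_0$. If $g_0=0$, return $K_0$ by (F3). Otherwise the choices $E=ce_i^\top+e_ic^\top$ give $b$. Choosing symmetric $E$ with $Eb=e_i$ then gives coordinate $i$ of $\bar Ax_0$. Thus each product with $\bar A$ costs $O(n)$ rollouts. Write $y_t=\bar A^tb$.

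*Constant weights.* Compute $y_0,\dots,y_{2\tau+1}$ with $O(n\tau)$ rollouts. If they are linearly dependent, they determine $\mathcal R$ and $\bar A|_{\mathcal R}$, and pole placement gives a stabilizing gain.

Otherwise the spaces $\mathcal K=\mathrm{span}(y_0,\dots,y_\tau)$ and $\mathcal K'=\mathrm{span}(y_{\tau+1},\dots,y_{2\tau+1})$ intersect only at zero. Hence $\mathcal K^\perp+\mathcal K'^\perp=\mathbb R^n$. Write (6) as $\sum_tw_t^\top\bar A^tx$, and split $w_t=w_t'+w_t''$ with $w_t'\perp\mathcal K$ and $w_t''\perp\mathcal K'$. Choose $z_0,\dots,z_\tau$ biorthogonal to $y_0,\dots,y_\tau$, and put
$$E=\sum_{t=0}^\tau\gamma^{-t}\big(w_t'z_t^\top+z_tw_t'^\top\big).$$
Then $\gamma^tEy_t=w_t'$, so $\Phi(E,b,x)=\sum_tw_t'^\top\bar A^tx$. The same construction with $y_{\tau+1}$ in place of $b$ handles the $w_t''$.

*Time-varying weights.* Compute $y_1$. Taking $y=b$, $x=y_1$ and a single nonzero matrix $E_t=cc^\top$ gives $g_tg_{t+1}$. We thus obtain $g_1,\dots,g_\tau$ in turn, and return $K_0$ if one of them vanishes.

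To evaluate (6), first find $w^\top y_s$. Taking $x=y=b$ and the single nonzero matrix $E_s=wc^\top+cw^\top$ gives $2g_sw^\top y_s$. Now set $E_t=q_tcc^\top/g_t$ for all $t$, and add to $E_s$ the matrix
$$\frac{wc^\top+cw^\top}{g_s}-\frac{w^\top y_s}{g_s^2}\,cc^\top ,$$
which maps $y_s$ to $w$. With $y=b$, the resulting sum is (6). ∎

**Theorem 2.** There is an absolute constant $C$ such that, for all $n\ge2$ and $m,\tau\ge1$,
$$\max\Big\{n,\ \frac{n(n+1)}{4\tau}\Big\}\le N^*_{\rm tv}(n,m,\tau)\le C\Big(n+\frac{n^2}{\tau}\Big),$$
$$N^*_{\rm tv}(n,m,\tau)\le N^*(n,m,\tau)\le C\Big(n^{3/2}+\frac{n^2}{\tau}\Big).$$
In particular, $N^*=\Theta(n^2/\tau)$ for $\tau\le\sqrt n$. The upper bounds are attained with success probability one.

*Proof.* For the lower bound, take $B=[e_1,0,\dots,0]$. Under Assumption 2, the pair $(A,B)$ is almost surely controllable. So case 1 of Theorem 1 rules out any smaller number of rollouts.

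For the upper bounds, we first check that line 4 of Algorithm 1 can be carried out. By (F1) and (F2), $\ell$ is the rank of $(g_{i+j})_{0\le i,j<n}$. In the basis $b,\bar Ab,\dots,\bar A^{\ell-1}b$ of $\mathcal R$, the operator $\bar A$ has matrix $H^{-1}(g_{i+j+1})_{0\le i,j<\ell}$, and $b$ is the first basis vector. We can therefore compute a deadbeat feedback row in this basis. The functionals $c^\top\bar A^i$, $0\le i<\ell$, are represented by the rows of the invertible matrix $H$. Expanding the feedback row in them gives $q$.

Line 5 produces $w^\top=c^\top q(\bar A)$. The closed loop of the returned gain is $\bar A-bw^\top$, which is nilpotent on $\mathcal R$ and hence stable.

Each row computed in lines 3 and 5 takes $n$ evaluations of (6), with $x=e_1,\dots,e_n$. There are $O(n/\tau)$ such rows. Each $g_t$ takes one more evaluation, with $x=b$. By Lemma 5, the total is $O(n^2/\tau+n\tau)$ rollouts, or $O(n^2/\tau+n)$ time-varying rollouts. When $\tau$ exceeds $\sqrt n$ or $n$, respectively, use rollouts of length $\lfloor\sqrt n\rfloor$ or $n$. ∎

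For comparison, the bound for discount PG is $\widetilde O(n^2m)$ rollouts times system-dependent factors. With chosen initial states and weights and exact costs, $O(n^{3/2})$ discounted LQR rollouts suffice for every stabilizable system. For large $n$, this is fewer numbers than $A$ has entries. The worst-case total simulation time nevertheless remains of order $n^2$.

## 5 Finite-precision analysis

Numerical experiments use rounded costs. Suppose the simulator reports only $\lfloor\eta^{-1}\log V\rfloor$, or the fact that $V=0$, where $0<\eta\le1$. This models relative precision $\eta$ with an unlimited exponent range.

We need a bound on the probability that one gain stabilizes a Gaussian system, uniform over all gains. It is proved in Appendix B.

**Lemma 6.** There is an absolute constant $C_1\ge1$ such that, under Assumption 2, every fixed $M\in\mathbb R^{n\times n}$ satisfies
$$\Pr\big(\rho(A-M)<1\big)\le(C_1/\lambda)^{(n^2-1)/2}.$$

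**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let Assumption 2 hold with $\lambda\ge C_0$ and any $B$. If a learner succeeds with probability at least $1/2$ using at most $N$ rounded, possibly time-varying rollouts of length at most $\tau$, then
$$N\ge\frac{(n^2-1)\log(\lambda/C_0)}{2\log\big(C_0n^2\tau^2\eta^{-1}\log\lambda\big)} .$$

*Proof.* We may take the learner deterministic. Let $p$ be the bound in Lemma 6. For a nonzero polynomial $f$ of degree at most $D$ in Gaussian variables, Carbery and Wright (2001) prove that
$$\Pr\big(|f|\le t\,(\mathbb Ef^2)^{1/2}\big)\le CDt^{1/D}\qquad(t>0)$$
with an absolute constant $C$. Together with Chebyshev's inequality, this confines $\log|f|$ to an interval of length $O(D\log(2D/p))$, except with probability $p$.

Hence each fixed rollout has a list of at most $L=O(n^2\tau^2\eta^{-1}\log\lambda)$ answers that contains the true answer with probability at least $1-p$. We take $L\ge2$.

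Keep only the listed answers in the learner's decision tree. The resulting tree has at most $L^N$ internal nodes and at most $L^N$ leaves. If the learner succeeds, then either $A$ gives an unlisted answer at some internal node, or the gain at some leaf stabilizes $A$. Each of these events has unconditional probability at most $p$. So $1/2\le2L^Np$. Taking logarithms and enlarging $C_0$ gives the claim. ∎

For $B=\lambda I$ the optimal cost stays bounded as $\lambda$ grows. The only growing term in the iteration bound of Zhao et al. (2021) is then $\log(1/\gamma^0)\approx2\log\lambda$. For fixed $n,\tau,\eta$, Theorem 3 shows that every method needs $\Omega(\log\lambda/\log\log\lambda)$ rollouts on these systems.

The bound is nearly attained on the same family. Take a time-varying rollout of length one with $x_0=e_j$, $\gamma=1$, $Q_1$ close to $e_ie_i^\top$, and $Q_0,R$ close to zero. Its cost approximates $(A_{ij}-\lambda K_{ij})^2$. If $A_{ij}$ is known to lie in an interval, place $\lambda K_{ij}$ one interval length to its left. The answer multiplies the length of the interval by $O(\eta)$.

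With probability at least $1/2$, all entries of $A$ lie in $[-n\lambda,n\lambda]$. Knowing each within $1/(2n)$ gives a gain with $\|A-BK\|\le1/2$. So for $\eta$ below an absolute constant, $O\big(n^2\lceil\log(n\lambda)/\log(1/\eta)\rceil\big)$ rollouts suffice.

## 6 Conclusion and future work

Stabilization from exact scalar costs takes $\Theta(n^2)$ simulated transitions in the worst case, when initial states and weights can be chosen. The number of rollouts can be traded against their length, up to length $\sqrt n$ with constant weights and $n$ with time-varying weights. With rounded costs, a factor nearly logarithmic in the spectral radius is unavoidable.

Three questions remain open. The first is whether exact costs still require quadratic simulation time at a fixed $\lambda>1$ as $n$ grows. The second is whether the bound on the gain in case 2 of Theorem 1 can be removed. The third is the order of $N^*$ for $\tau>\sqrt n$, where our bounds do not match.

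## Appendix A. Regularity of semialgebraic functions

*Proof of Lemma 1.* In this proof, implied constants depend only on $\kappa$.

First consider one variable. Let $h$ be analytic and of bounded complexity on an interval $I$ of length $a$, and suppose that $|h'|>C|h|>0$ on $I$. We claim that $a=O(1/C)$.

The graph of $h$ has empty interior. So $h$ satisfies a nontrivial relation
$$\sum_{j=0}^Dp_j(t)h(t)^j=0,\qquad\deg p_j\le D=O(1).$$
The nonzero $p_j$ have at most $D(D+1)$ complex roots in total. Choose an open subinterval of length $a/(D^2+D+1)$ that contains none of their real parts, and let $I'$ be its middle third. On $I'$, each nonzero $p_j$ has no root, and its modulus varies by a factor of at most $2^D$.

At each $t\in I'$, the two largest terms of the relation are nonzero and within a factor $D$ of each other in modulus. If their indices are $i$ and $j$, then
$$\log|h(t)|=\frac{\log|p_i(t)/p_j(t)|}{j-i}+O(1).$$
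Thus the range of $\log|h|$ on $I'$ is covered by $O(1)$ intervals of length $O(1)$. That range has length at least $C|I'|$, since $|h'/h|>C$. This proves the claim.

Let $S_0\subset\mathcal U$ be the set where $|\partial_lh_j|>C|h_j|$ for some $j,l$. Its complexity is bounded independently of $C$. Fix $j$ and $l$. On each line in direction $e_l$, the corresponding inequality holds on $O(1)$ intervals of the above kind, apart from finitely many points. Fubini's theorem gives $|S_0|=O(1/C)$. Choose $C$ so that $|S_0|\le\epsilon/2$.

From $S\setminus S_0$, delete every $\xi$ for which the segment $\xi+(-r,r)e_1$ leaves the set. Each line meets the set in $O(1)$ intervals, so this removes measure $O(r)$. The remaining set has bounded complexity. Repeat the deletion on it in directions $e_2,\dots,e_k$. For small $r$ the total loss is at most $\epsilon/2$, and each remaining point satisfies $\mathcal U(\xi,r)\subset S\setminus S_0$.

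On this cube, Grönwall's inequality gives $|h_j-h_j(\xi)|\le(e^{kCr}-1)|h_j(\xi)|$. Decreasing $r$ makes the factor at most $1/2$. ∎

## Appendix B. Stability of a shifted Gaussian matrix

*Proof of Lemma 6.* Let $G$ have independent standard normal entries. After rescaling with $r=\sqrt n/\lambda$, it suffices to prove
$$\Pr\big(\rho(G-M)<r\big)\le(C_1r/\sqrt n)^{(n^2-1)/2}\qquad\text{for all }M. \tag{7}$$

Almost every matrix has a unique form $X=UHU^\top$, where $U$ is orthogonal with $Ue_1=e_1$, and $H$ is upper Hessenberg with positive subdiagonal. Write $s_j=H_{n-j+1,n-j}$ for $1\le j<n$.

For $X=G$ we use the Householder argument of Trotter (1984). Each reflection depends only on the part of a column that it reduces, and preserves the law of the other entries. Hence the entries of $H$ are independent, those on and above the diagonal are standard normal, and $s_j$ has the $\chi_j$ density
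$$a_js^{j-1}\varphi(s),\qquad a_j=\frac{\sqrt{2\pi}\,2^{1-j/2}}{\Gamma(j/2)},$$
where $\varphi$ is the standard normal density. Conjugation invariance makes $U$ independent of $H$.

The law of $G-M$ has density $\exp\big((\|X\|^2-\|X+M\|^2)/2\big)$ relative to that of $G$. Put $M'=U^\top MU$, and discard the entries below the subdiagonal from $\|H+M'\|^2$. This bounds the probability in (7) by
$$\sup_{M'}\int\mathbf 1\{\rho(H)<r\}\prod_{j=1}^{n-1}a_js_j^{j-1}\prod_{i\le l+1}\varphi(H_{il}+M'_{il})\,dH. \tag{8}$$

Fix all rows of $H$ except the first, and expand $\det(zI-H)$ along that row. The entry $H_{1l}$ multiplies a polynomial of degree $n-l$ with leading coefficient $\pm H_{21}H_{32}\cdots H_{l,l-1}$. So the first row determines the characteristic coefficients by an affine map whose determinant has modulus $\prod_js_j^{\,j}$.

If $\rho(H)<r$, the coefficient of $z^{n-l}$ has modulus at most $\binom nlr^l$. The admissible first rows therefore have measure at most
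$$W=2^{n^2}r^{n(n+1)/2}\prod_js_j^{-j}.$$
The integral over the first row in (8) is at most $\min(1,W)\le W^{1-1/n}$. The other entries on and above the diagonal integrate to one. For every shift $\mu$, the variable $s_j$ contributes
$$\int_0^\infty s^{j/n-1}\varphi(s+\mu)\,ds\le\frac nj+1\le2n .$$
Hence (8) is at most $2^{n^2}(2n)^n\,r^{(n^2-1)/2}\prod_ja_j$. Stirling's formula gives $\log a_j=-\frac j2\log j+O(j)$, so $\prod_ja_j\le n^{-n^2/4}e^{O(n^2)}$ with absolute implied constants. This proves (7). ∎
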